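# Good Sampling Methods for Guessing Unions of Rectangles in $[0,1]^d$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rectangle, Union, Learning, Guessing, Stage, Dispersion

**Abstract.** We study deterministic algorithms that guess a union of $k$ axis parallel rectangles in $[0,1]^d$ from $m$ sample points, with no limit on computing time. For fixed $d\ge2$ and all $m\ge k$, the best worst error of a 1-stage algorithm has order
$$\min\Big\{1,\ \frac km\Big(\log\log 4k+\min\Big\{\log\frac{2m}k,\ k^{d-1}\Big\}\Big)\Big\}.$$
No number of stages improves this order when $m\ge k\log 4k$. High dimension behaves differently. For fixed $k$, and $m$ large enough in terms of $k$ and $d$, the best error is $d^{k+1}/m$ with one stage and $d/m$ with two or more, in both cases up to a factor $O(\log d)$.

## 1. Introduction

This paper is about the following question.

"An unknown figure consists of $k$ axis parallel rectangles, which may overlap. How well can it be guessed from $m$ sample points, and does it pay to sample in several stages?"

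The model is that of OHTSUKI *et al.* (2000), who guessed one rectangle in the plane with error $O(1/m^{2/3})$. A teacher tells the algorithm whether each sample point belongs to the figure. In learning theory this is a membership query. An $r$-stage algorithm draws its points in $r$ batches, and each batch may depend on the earlier answers. At the end it puts out a measurable set $h$.

A *rectangle* is a product of $d\ge2$ intervals, which may be open, closed, half-open or empty. Allowing only closed intervals would change none of the results, because a rectangle can be shrunk slightly to a closed one with the same sample points. Let $\mathscr U$ be the class of unions of at most $k$ rectangles in $[0,1]^d$. We write $|X|$ for volume and $\#X$ for cardinality, and logarithms have base 2. A set is *free* if it contains no sample point.

**Definition 1**

*$e_r(m)$ is the infimum of $\sup_{F\in\mathscr U}|F\triangle h|$ over all deterministic $r$-stage algorithms that draw at most $m$ points. We write $e_\infty(m)$ when the number of stages is unlimited.*

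□ (*Definition 1*)

We use the following fact throughout.

(\*) If $F,G\in\mathscr U$ both agree with all the answers in one run of an algorithm, its worst error is at least $|F\triangle G|/2$. An algorithm that puts out a consistent member of $\mathscr U$ has worst error at most the supremum of $|F\triangle G|$ over such pairs.

Two kinds of earlier work apply.

The first concerns random samples. Members of $\mathscr U$ cut out at most $(m+1)^{2dk}$ subsets of $m$ points, so the method of BLUMER *et al.* (1989) gives $e_1(m)=O(dk\log m/m)$.

The second concerns the *dispersion* $\mathrm{disp}(m)$, the volume of the largest free rectangle for the best choice of $m$ points. It is $O(1/m)$ for fixed $d$ (ROTE and TICHY, 1996), which settles the order of the error for one rectangle. BUKH and CHAO (2022) showed that
$$\ell_d=\lim_{m\to\infty}m\cdot\mathrm{disp}(m)$$
exists and is at least a constant times $d$. WENGIEL (2026) proved $\ell_d=O(d\log d)$.

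BLACK *et al.* (2026) treat a different problem for several rectangles, the exact labelling of a given finite set. We know of no earlier matching bounds for unions in the present model.

An example shows why unions are harder. In the plane, $k/2$ horizontal and $k/2$ vertical bars have only $O(k)$ parameters, but they leave about $k^2/4$ holes. We will see that any sample can miss a pattern of this kind whose holes each have area of order $1/m$, once $m$ is exponentially large in $k$.

Section 2 treats fixed $d$. In particular, random points have the optimal order among 1-stage methods whenever $\log(2m/k)\le k^{d-1}$. Section 3 treats fixed $k$ and constructs a good 2-stage method.

Several ideas are borrowed.

- Lemma 2 uses the dilation argument behind the Solyanik estimates (HAGELSTEIN and PARISSIS, 2015).
- Lemma 3 is a pigeonhole argument in the style of KŐVÁRI *et al.* (1954) and ERDŐS (1964). Its planar case is akin to the disperser bound of RADHAKRISHNAN and TA-SHMA (2000).
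- Dyadic rectangles of many shapes, used in Lemma 4, also cause the $\log\log$ factor of PACH and TARDOS (2013).
- Lemma 5 extends the lattice method of WENGIEL (2026) from rectangles to rectangles with parts removed.
- The matching argument in Section 3 is that of Tarsi's lemma (AHARONI and LINIAL, 1986).

## 2. Guessing Unions in a Fixed Dimension

In this section all constants depend only on $d$. Put
$$\Lambda=\min\{\log(2m/k),\ k^{d-1}\}.$$

**Theorem 1** *Let $d\ge2$ be fixed and $m\ge k\ge1$.*

(a) $e_1(m)=\Theta\big(\min\{1,\ \frac km(\log\log4k+\Lambda)\}\big)$.

(b) $e_\infty(m)\ge c\,k\Lambda/m$.

*Hence $e_r(m)=\Theta(k\Lambda/m)$ for every $r\le\infty$ when $m\ge k\log4k$.*

We prepare four lemmas.

**Lemma 1** *For $F,G\in\mathscr U$, the set $F\triangle G$ is a union of at most $\min\{(8k+1)^d,\ 2k(2d)^k\}$ rectangles.*

\<Proof\>

The endpoints of the sides cut each axis into at most $8k+1$ points and open intervals, and $F\triangle G$ is a union of their products. This gives the first bound.

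The difference of two rectangles is a union of $2d$ rectangles. So $B\setminus G$ is a union of $(2d)^k$ rectangles for each rectangle $B$ of $F$, and likewise with $F$ and $G$ exchanged. □

**Lemma 2** *Let $0<\varepsilon\le1/2$. There is a list of at most $2^{Ck(\log(1/\varepsilon)+\log\log4k)}$ pairs $(F^-,F^+)$, each with $|F^+\setminus F^-|\le\varepsilon$, such that every $F\in\mathscr U$ satisfies $F^-\subset F\subset F^+$ for one of them.*

\<Proof\>

Put $\delta=1/\lceil32d/\varepsilon\rceil$ and $n=\lceil\log(2^{d+1}k/\varepsilon)\rceil$. For a nonempty rectangle $B=\prod I_i$, let $a_i$ be the largest integer with $|I_i|\le2^{-a_i}$, or $\infty$ if $|I_i|=0$. We define $B^-\subset B\subset B^+$ in two cases.

(Case 1) [$\sum a_i>n$]

Choose integers $0\le b_i\le a_i$ with sum $n$. Let $B^-=\emptyset$, and let $B^+\supset B$ be a product of intervals of the form $[j2^{-b_i},(j+2)2^{-b_i}]$. Then $|B^+|\le\varepsilon/(2k)$.

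(Case 2) [$\sum a_i\le n$]

Use the grid of mesh $\delta2^{-a_i}$ on axis $i$. Choose an open grid interval $I_i^-\subset I_i$ such that the closed interval $I_i^+$, longer by one mesh at each end, contains $I_i$. Put $B^\pm=\prod I_i^\pm$. Since $|I_i^-|\ge2^{-a_i}/4$, the interval $I_i^+$ lies in the concentric $(1+8\delta)$-fold dilate of the closure of $I_i^-$.

Let $F^\pm$ be the union of the $B^\pm$ over the rectangles of $F$.

Dilating finitely many intervals about their centres by a factor $\rho\ge1$ multiplies the length of their union by at most $\rho$. Indeed, each dilated interval lies in the dilate of its component of the union. Apply this on every line parallel to an axis, one axis after another. The rectangles of Case 2 then contribute at most $(1+8\delta)^d-1\le\varepsilon/2$ to $|F^+\setminus F^-|$. Those of Case 1 also contribute at most $\varepsilon/2$.

The number of possible pairs $(B^-,B^+)$ is at most $N=2(n+1)^d2^n(2/\delta)^{2d}$. So there are at most $(eN/k)^k$ pairs $(F^-,F^+)$. Finally $2^n/k\le C/\varepsilon$, which gives $\log(eN/k)\le C(\log(1/\varepsilon)+\log\log4k)$. □

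**Lemma 3** *For each $j\ge1$ there is a constant $C_j$ with the following property. For each integer $s\ge1$ there are an integer $n_j$ and a family $\mathscr F_j$ of sets $A_1\times\dots\times A_j\subset[0,1]^j$, all of the same volume $v_j$, such that*

1. *each $A_i$ is a union of $s$ intervals;*
2. *every set of at most $n_j$ points misses a member of $\mathscr F_j$;*
3. *$n_jv_j=(s/2)^j$, and both $n_j$ and $\#\mathscr F_j$ are at most $2^{C_js^j}$.*

\<Proof\>

For $j=1$, partition $[0,1]$ into $2s$ equal intervals. Take all unions of $s$ of them, and put $n_1=s$.

For the step from $j$ to $j+1$, partition the new axis into $N=2s\,\#\mathscr F_j$ equal intervals. Let $\mathscr F_{j+1}$ consist of the products of a member of $\mathscr F_j$ with a union of $s$ of these intervals. Put $n_{j+1}=Nn_j/2$.

Given at most $n_{j+1}$ points, at least $N/2$ of the $N$ slices contain at most $n_j$ points. In each such slice the projected points miss a member of $\mathscr F_j$. Some member occurs for $s$ slices, which proves 2.

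Property 3 follows from $v_{j+1}=v_js/N$ and
$$\#\mathscr F_{j+1}\le\#\mathscr F_j\binom Ns\le\#\mathscr F_j\,(2e\,\#\mathscr F_j)^s.\qquad\square$$

**Lemma 4** *For all large $k$, the class $\mathscr U$ has at least $2^{(k/8)\log\log k}$ members whose pairwise symmetric differences have volume at least $2^{-8}$.*

\<Proof\>

By taking products with a cube, we may assume $d=2$. Choose $N=2^n$ with $g=N/32\in(k/2,k]$, and put $J=n+1$. A *tile* is a dyadic rectangle of size $2^{-j}\times2^{j-n}$, where $0\le j\le n$. There are $JN$ tiles. Let $F$ be the union of $g$ independent uniformly random tiles $T_1,\dots,T_g$.

Call a tile *heavy* for a set if the set covers at least half of it. Fix a tile $T$. For each shape whose index $j$ differs from that of $T$ by $i$, the tile $T$ meets $2^i$ tiles of that shape, each in area $2^{-i}/N$. Hence $\sum_{T'}(N|T\cap T'|)^2\le3$.

It follows that $\sum_iN|T\cap T_i|$ has mean $1/32$ and variance at most $3/(32J)$. By Chebyshev's inequality, $T$ is heavy for $F$ with probability less than $1/(2J)$. Also, $\sum_{i<j}|T_i\cap T_j|$ has mean at most $2^{-11}$.

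By Markov's inequality, with probability at least $1/2$ the set $F$ is *typical*, meaning that

- the proportion of tiles that are heavy for $F$ is at most $2/J$, and
- $\sum_{i<j}|T_i\cap T_j|\le2^{-9}$.

Fix a typical $G$. The probability that at least $g/2$ of the $T_i$ are heavy for $G$ is at most $2^g(2/J)^{g/2}=(8/J)^{g/2}$. If this event fails and $F$ is typical, then
$$|F\setminus G|\ge\sum_i|T_i\setminus G|-\sum_{i<j}|T_i\cap T_j|\ge2^{-7}-2^{-9}>2^{-8}.$$
So we can keep choosing new typical sets, each far from all the earlier ones, until we have at least $\frac12(J/8)^{g/2}$. Since $J\ge\log k$ and $g>k/2$, this is enough. □

\<Proof of Theorem 1\>

*The upper bound.* Sampling a set of dispersion $O(1/m)$ gives error $O(k^d/m)$, by Lemma 1 and (\*).

For the other bound, put
$$\varepsilon=C'\frac km\Big(\log\frac{2m}k+\log\log4k\Big),$$
with $C'$ large. We may assume $\varepsilon\le1/2$. Let $M$ be the length of the list in Lemma 2. Since $\varepsilon\ge k/m$, we have $M^2e^{-\varepsilon m}\le1/2$.

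Therefore, with probability at least $1/2$, a uniformly random sample of $m$ points meets every set
$$(F^-\setminus G^+)\cup(G^-\setminus F^+)$$
of volume at least $\varepsilon$ formed from the list. This set lies in $F\triangle G$ and has volume at least $|F\triangle G|-2\varepsilon$. So such a sample gives error at most $3\varepsilon$.

*The lower bound* (b). First let the teacher always answer "out". Partition the cube into $2m$ equal slices. At the end of the run, $k$ of them are free. Comparing their union with $\emptyset$ gives error at least $k/(4m)$. This proves (b) when $\Lambda$ is bounded.

So we may assume that $k$ and $m/k$ are large. Put $\kappa=\lfloor k/(2d)\rfloor$. Let $s$ be the largest integer with
$$1\le s\le\kappa\quad\text{and}\quad\kappa\,2^{2C_{d-1}s^{d-1}}\le m.$$
Then $s^{d-1}\ge c\Lambda$. Take $\mathscr F_{d-1}$, $n_{d-1}$ and $v_{d-1}$ from Lemma 3.

Now let the teacher always answer "in". Partition the last axis into $N=\lceil2m/n_{d-1}\rceil\le3m/n_{d-1}$ equal intervals. At the end of the run, at least $N/2\ge\kappa\,\#\mathscr F_{d-1}$ slices contain at most $n_{d-1}$ points. In $\kappa$ of these slices the projected points miss the same member of $\mathscr F_{d-1}$.

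We obtain a free set $A=A_1\times\dots\times A_d$, with each $A_i$ a union of at most $\kappa$ intervals, and
$$|A|=\frac{\kappa v_{d-1}}N\ge\frac{\kappa(s/2)^{d-1}}{3m}\ge\frac{c\,k\Lambda}m.$$
Its complement $\bigcup_i\{x:x_i\notin A_i\}$ is a union of at most $d(\kappa+1)\le k$ rectangles. Both this complement and the whole cube agree with all the answers, so (\*) proves (b).

*The lower bound in* (a). By (b), it remains to prove $e_1(m)\ge c\min\{1,k\log\log k/m\}$ for large $k$.

Put $n=\lfloor(k/16)\log\log k\rfloor$ and partition the cube into $\lceil m/n\rceil$ equal slices. One slice contains at most $n$ sample points. Scale the family of Lemma 4 into it. The family has more than $2^n$ members, so two of them give the same answers. They differ in volume at least $2^{-8}/\lceil m/n\rceil$, and (\*) applies.

Finally, $m\ge k\log4k$ implies $\Lambda\ge\log\log4k$. This gives the last assertion. □

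## 3. A Good 2-Stage Sampling Method in High Dimension

In this section constants are absolute unless a subscript shows their dependence.

**Theorem 2** *For every $k\ge1$ there are constants $c_k,C_k>0$ such that, for all $d\ge2$ and all $m\ge m_0(k,d)$,*

(a) $c_k\,d^k\ell_d\le m\,e_1(m)\le C_k\,d^k\ell_d$,

(b) $\ell_d/4\le m\,e_\infty(m)\le m\,e_2(m)\le C_k\,d\log d$.

Thus, for fixed $k$ and such $m$, the second stage divides the error by $d^k$, up to a factor $O(\log d)$. The threshold $m_0$ that our proof gives for (a) is very large.

The 2-stage method uses the following sample set.

**Lemma 5** *Let $K\ge2$ be an integer and let $m$ be large in terms of $k,d,K$. Some set of at most $m$ points in $[0,1]^d$ meets every set*
$$E=B\setminus(B_1\cup\dots\cup B_k),$$
*where $B,B_1,\dots,B_k$ are rectangles in the cube, $|B|\le K/m$, and $|E|\ge Ckd\log(kdK)/m$.*

\<Proof\>

We may assume that $d$ is a power of two. Otherwise we work in the next such dimension and project.

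Let $\mathcal O$ be the ring of integers of the totally real field $\mathbb Q(\cos(\pi/2d))$, which has degree $d$. Its real embeddings make $\mathcal O$ a lattice in $\mathbb R^d$, with coordinatewise multiplication. The norm $N(a)=\prod|a_i|$ is a positive integer for $0\ne a\in\mathcal O$.

The numbers $1$ and $2\cos(j\pi/2d)$, $1\le j<d$, form an integral basis (WASHINGTON, 1997, Proposition 2.16). So $\mathcal O$ has a fundamental parallelepiped in $[-2d,2d]^d$, of volume $V\le(4d)^d$.

Put
$$R=8kd^2K,\qquad q=R^3,\qquad\mu=VR^{2d}.$$
Note that $KV<R^d$. Dilate the unit cube to volume $\mu m$. Select each class of $\mathcal O/q\mathcal O$ independently with probability $V/(4\mu)$. The expected number of selected points in the cube is $(1/4+o(1))m$. So for large $m$ their number is at most $m$ with probability at least $2/3$.

We show that, with probability greater than $1/2$, the selected points meet every $E\subset\mathbb R^d$ of the stated form with $|B|\le K\mu$ and $|E|\ge C\mu kd\log R$. We may assume $B_j\subset B$.

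*Normalizing $B$.* Let $s_i$ be the side lengths of $B$. Since $|B|\ge\mu$, Minkowski's theorem gives $0\ne a\in\mathcal O$ with $|a_i|\le s_i/R^2$ for all $i$. Then $N(a)\le KV$, and all sides of $a^{-1}B$ have length at least $R^2$.

The number of ideals of norm at most $KV$ is at most $(KV)^2\zeta(2)^d$, because the Dedekind zeta function at 2 is at most $\zeta(2)^d$. The units congruent to 1 modulo $q$ have index at most $q^d$ among all units. Multiplication by such a unit preserves rectangles, volumes and every class modulo $q$. So we may assume that $a$ belongs to a fixed list of $R^{O(d)}$ elements.

After translating $E$ by an element of $aq\mathcal O$, we may also assume that the lower corner of $a^{-1}B$ lies in $[-2dq,2dq]^d$.

*Rounding $E$.* Let side $i$ of $a^{-1}B$ have length in $[2^{f_i}R^2,2^{f_i+1}R^2)$. The integers $f_i\ge0$ have sum at most $\log(KV)$, so there are $R^{O(d)}$ choices for them.

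Use the grid of mesh $2^{f_i}R$ on axis $i$. Consider the at most $2d(k+1)$ hyperplanes that bound $a^{-1}B$ and the $a^{-1}B_j$. Let $E'$ be the union of the open grid cells in $a^{-1}E$ that meet none of these hyperplanes. Each hyperplane costs at most a fraction $1/R$ of $a^{-1}B$. Hence
$$|aE'|\ge|E|-2d(k+1)K\mu/R\ge|E|/2.$$
Each hyperplane has $R^{O(1)}$ possible positions relative to the grid. So there are only $R^{O(kd)}$ possible sets $aE'$.

*Meeting $aE'$.* A grid cell $Q$ has sides at least $R\ge8d^2$. It therefore contains at least $(1-4d/R)^d|Q|/V\ge|Q|/(2V)$ points of each coset of $\mathcal O$. The lattice $a^{-1}\mathcal O$ consists of $N(a)$ such cosets. So $aE'$ contains at least $|aE'|/(2V)\ge|E|/(4V)$ points of $\mathcal O$.

These points are distinct modulo $q$. Indeed, a nonzero element of $q\mathcal O$ has norm at least $q^d>K\mu\ge|B|$. The probability that none of them is selected is thus at most $\exp(-|E|/(16\mu))$. For $C$ large, a union bound over the sets $aE'$ completes the proof. □

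\<Proof of Theorem 2\>

For large $m$, every sample leaves a free rectangle of volume at least $\ell_d/(2m)$. A teacher who always answers "out" therefore gives the lower bound in (b). The upper bound in (a) follows from Lemma 1 and (\*). Two bounds remain.

*The upper bound in* (b). Let $\delta=(2d)^{-\gamma_k}$, where $\gamma_k$ is a sufficiently large integer. The algorithm is as follows.

**Stage 1.** Draw $\lfloor m/3\rfloor$ points of dispersion at most $7\ell_d/m$. Choose a consistent figure $H=A_1\cup\dots\cup A_k\in\mathscr U$.

By Lemma 1, every $F\in\mathscr U$ consistent with these answers satisfies
$$|F\triangle H|\le K_1/m,\qquad K_1=14k(2d)^k\ell_d.\tag{1}$$
Put $K=\lceil K_1\delta^{-k}\rceil$, so that $\log K=O_k(\log d)$.

**Stage 2.** Let $W$ be the set of points $x$ such that some $x_i$ is within $\delta$ of an endpoint of side $i$ of some $A_j$. It is a union of at most $2dk$ slabs, each of volume at most $2\delta$. Draw in each slab a scaled copy of a set of $\lfloor m/(6dk)\rfloor$ points of dispersion at most $13dk\ell_d/m$. Also draw the set of Lemma 5, with parameters $K$ and $\lfloor m/3\rfloor$. Put out any consistent member of $\mathscr U$.

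Let $F,G\in\mathscr U$ be consistent with all the answers. Applying Lemma 1 in each slab gives
$$|(F\triangle G)\cap W|\le2dk\cdot2k(2d)^k\cdot2\delta\cdot\frac{13dk\ell_d}m\le\frac1m,\tag{2}$$
by the choice of $\gamma_k$.

Call a rectangle *small* if its volume is at most $K/m$. We prove two facts for every $F\in\mathscr U$ satisfying (1).

(Fact 1) *A rectangle $B$ of $F$ that contains a point $z\notin H\cup W$ is small.*

For each nonempty $A_j$, choose a coordinate $i$ in which $z_i$ is outside the side of $A_j$. Its distance from that side exceeds $\delta$. Restrict $B$ by $|x_i-z_i|\le\delta$ in these at most $k$ coordinates. The result lies in $F\setminus H$ and has volume at least $\delta^k|B|$. Now use (1).

(Fact 2) *The set $H\setminus(F\cup W)$ is covered by at most $k(2k+1)^k$ small rectangles.*

Fix $A=A_j=\prod I_i$. Obtain $I_i^-$ from $I_i$ by deleting the points within $\delta$ of its endpoints. Then $A\setminus W\subset A^-=\prod I_i^-$, and we may assume $A^-\neq\emptyset$.

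Say that coordinate $i$ *cuts* a nonempty rectangle $B$ of $F$ if side $i$ of $B$ does not contain $I_i^-$. In that case $I_i$ has a subinterval of length $\delta$ that misses this side.

For a set $S$ of rectangles of $F$, let $\Gamma(S)$ be the set of coordinates that cut some member of $S$. Choose $S$ maximal subject to $\#\Gamma(S)\le\#S$. The empty set satisfies this condition, so $S$ exists.

By maximality, every set $S'$ of the remaining rectangles satisfies $\#(\Gamma(S')\setminus\Gamma(S))\ge\#S'$. By Hall's theorem, we can assign to the remaining rectangles distinct coordinates outside $\Gamma(S)$ that cut them.

For $i\in\Gamma(S)$, split $I_i^-$ into at most $2k+1$ intervals according to the sides of the members of $S$. This partitions $A^-$ into at most $(2k+1)^k$ rectangles. Each either lies in a member of $S$, or is separated from every member of $S$ in some coordinate of $\Gamma(S)$.

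Let $Z$ be a rectangle of the second kind. In each assigned coordinate, replace the side of $Z$ by a subinterval of $I_i$ of length $\delta$ that misses the corresponding rectangle of $F$. The result lies in $A\setminus F$ and has volume at least $\delta^k|Z|$. By (1), $Z$ is small. This proves Fact 2.

Apply Fact 1 to $F$ and Fact 2 to $G$. They show that $(F\setminus G)\setminus W$ is covered by at most $k+k^2(2k+1)^k$ sets $X\setminus G$, where each $X\subset F$ is a small rectangle. Here $X$ is either a rectangle of $F$, or its intersection with a rectangle given by Fact 2.

Each $X\setminus G$ lies in $F\triangle G$, so it is free. By Lemma 5 its volume is $O_k(d\log d/m)$. The same holds with $F$ and $G$ exchanged. Together with (2) and (\*), this proves (b).

*The lower bound in* (a). If $d<2k$, it follows from (b). So let $g=\lfloor d/k\rfloor\ge2$, and fix disjoint sets $D_1,\dots,D_k$ of $g$ coordinates each.

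We use the theorem of FURSTENBERG and KATZNELSON (1978) in the following form. For every finite $Y\subset\mathbb Z^{d-1}$, every $\beta>0$ and all large $N$, any subset of $\{0,\dots,N\}^{d-1}$ with at least $\beta N^{d-1}$ elements contains a set $w+tY$, with $w\in\mathbb Z^{d-1}$ and $t$ a positive integer.

Fix $n$ so that every set of at most $2n$ points in the cube misses a rectangle of volume at least $\ell_d/(4n)$. Let its side lengths be $s_i$, and put $\rho=1-1/(4d)$. Choose powers $\sigma_i$ of $\rho$ with $\rho^2s_i<\sigma_i\le\rho s_i$. Then
$$\prod\sigma_i\ge\ell_d/(8n),$$
and $\sigma$ belongs to a finite set $\Sigma$ depending only on $d$. A rectangle with sides $\sigma_i$ fits inside the missed one for a set of lower corners of volume at least $\eta=(4d)^{-d}\ell_d/(4n)$.

Now take any $m$ sample points. Choose $N$ with $n/(2m)<2^{-N}\le n/m$. For $u\in\mathbb Z^d$ write
$$Q(x,\sigma,u)=x+\prod_i(0,\sigma_i2^{-u_i}).$$

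Let $u$ have nonnegative entries with sum $N$. At least half of the dyadic rectangles with sides $2^{-u_i}$ contain at most $2n$ sample points. Applying the preceding paragraph inside each of them shows the following. For a set of $x$ of volume at least $\eta/2$, some $Q(x,\sigma,u)$ with $\sigma\in\Sigma$ is a free rectangle in the cube. Its volume is at least $\ell_d/(16m)$.

By averaging, one pair $(x,\sigma)$ works for a proportion at least $\eta/(2\,\#\Sigma)$ of these vectors $u$. This proportion does not depend on $m$.

Let $T$ range over the sets consisting of one coordinate from each $D_j$, and let $1_T$ be the indicator vector of $T$. Drop the last coordinate and apply the quoted theorem to the vectors $d\cdot1_T$. Since all the $1_T$ have sum $k$, the last coordinate can be restored. For large $m$ we obtain $w\in\mathbb Z^d$ and $t\ge d$ such that every $Q(x,\sigma,w+t1_T)$ is a free rectangle in the cube, of volume at least $\ell_d/(16m)$.

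Put $B=Q(x,\sigma,w)$. It lies in the cube, because each coordinate is omitted by some $T$. Obtain $B_j$ from $B$ by deleting the lowest fraction $2^{-t}$ of each side indexed by $D_j$. Then
$$B\setminus(B_1\cup\dots\cup B_k)=\bigcup_TQ(x,\sigma,w+t1_T).$$
This set is free. Since $g2^{-t}\le1$, its volume is
$$|B|\big(1-(1-2^{-t})^g\big)^k\ge(g/2)^k\,2^{-kt}|B|\ge(g/2)^k\frac{\ell_d}{16m}.$$
Applying (\*) to $B$ and $B_1\cup\dots\cup B_k$ finishes the proof. □

## 4. Conclusion

In every fixed dimension $d\ge2$ we have determined the order of the 1-stage error for unions of $k$ rectangles, for all $m\ge k$. Further stages gain only a constant factor when $m\ge k\log4k$. For fixed $k$ and sufficiently large $m$, a second stage gains the factor $d^k$, up to a factor $O(\log d)$.

The following problems are not settled here.

1. Determine $e_r(m)$ for $r\ge2$ and $m<k\log4k$ in fixed dimension. In particular, decide whether several stages can remove the term $\log\log4k$.
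2. Find the least possible $m_0(k,d)$ in Theorem 2(a), and decide whether $m\,e_2(m)=O_k(\ell_d)$ for large $m$.

## REFERENCES

AHARONI, R. and LINIAL, N. (1986) Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas, *J. Combin. Theory Ser. A*, **43**, 196–204.

BLACK, H., MAZUMDAR, A., SAHA, B. and SO, G. (2026) Query complexity of learning axis-aligned partitions, arXiv:2610.35495.

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989) Learnability and the Vapnik-Chervonenkis dimension, *Journal of the ACM*, **36**, 929–965.

BUKH, B. and CHAO, T.-W. (2022) Empty axis-parallel boxes, *Int. Math. Res. Not.*, **2022**, 13811–13828.

ERDŐS, P. (1964) On extremal problems of graphs and generalized graphs, *Israel J. Math.*, **2**, 183–190.

FURSTENBERG, H. and KATZNELSON, Y. (1978) An ergodic Szemerédi theorem for commuting transformations, *J. Analyse Math.*, **34**, 275–291.

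HAGELSTEIN, P. and PARISSIS, I. (2015) Solyanik estimates and local Hölder continuity of halo functions of geometric maximal operators, *Adv. Math.*, **285**, 434–453.

KŐVÁRI, T., SÓS, V. T. and TURÁN, P. (1954) On a problem of K. Zarankiewicz, *Colloq. Math.*, **3**, 50–57.

OHTSUKI, M., MINATO, A. and OZAWA, S. (2000) A good sampling method for guessing rectangles in $[0,1]^2$, *Forma*, **15**, 339–345.

PACH, J. and TARDOS, G. (2013) Tight lower bounds for the size of epsilon-nets, *J. Amer. Math. Soc.*, **26**, 645–658.

RADHAKRISHNAN, J. and TA-SHMA, A. (2000) Bounds for dispersers, extractors, and depth-two superconcentrators, *SIAM J. Discrete Math.*, **13**, 2–24.

ROTE, G. and TICHY, R. F. (1996) Quasi-Monte-Carlo methods and the dispersion of point sequences, *Math. Comput. Modelling*, **23**, 9–23.

WASHINGTON, L. C. (1997) *Introduction to Cyclotomic Fields*, 2nd ed., Springer, New York.

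WENGIEL, N. (2026) A phase diagram for inverse dispersion, arXiv:2612.14836.
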